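\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Boundary stabilization of a linearized two-phase channel flow:\\
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear Cahn--Hilliard--Navier--Stokes system in a periodic three dimensional channel for which Munteanu (arXiv:2011.09422) stated exponential stabilization by an explicit feedback on the streamwise wall velocity. That statement is false as it stands. The mass of the phase perturbation is conserved, and even at zero mass a thin interface can carry a growing mode which no streamwise actuation reaches. Keeping the original sign assumption on the target, we give a short proof that zero-mass data are stabilizable exactly when two spectral conditions hold. The original feedback, with its normalization corrected, then works if the unstable eigenvalues are simple, and a variant works otherwise. We verify both conditions for weak coupling, at every flow rate. The second one, a unique continuation property, is also proved for all but countably many viscosities and almost every capillarity and flow rate. We do not decide whether it always holds.
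\end{abstract}

\section{Presentation of the model and the main results}

Two incompressible viscous fluids separated by a diffuse interface are described by model H of Hohenberg and Halperin \cite{HH},
\begin{equation}\label{modelH}
\left\{\begin{array}{l}
\mathbf u_t-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=-\varepsilon\kappa\Delta\varphi\,\nabla\varphi,\qquad \nabla\cdot\mathbf u=0,\\[2pt]
\varphi_t+\mathbf u\cdot\nabla\varphi=\rho_0\Delta\big(-\varepsilon\Delta\varphi+\alpha(\varphi^3-\varphi)\big).
\end{array}\right.
\end{equation}
The unknowns are the velocity $\mathbf u=(u,v,w)$, the pressure $p$ and the concentration $\varphi$. The viscosity $\nu$, the capillarity $\kappa$, the mobility $\rho_0$ and the interface parameters $\varepsilon,\alpha$ are positive. The fluids fill the channel $0<y<1$, and perturbations are $2\pi$-periodic in $x$ and $z$.

For one fluid in two dimensions, tangential stabilization of the Poiseuille flow was obtained in \cite{M11}. The two-phase problem was posed by Munteanu in \cite{M}, whose main theorem is our subject. All references to \cite{M} are to the arXiv text of November 2020, and we know of no other proof of that theorem. Krstic and Munteanu \cite{KM} recently obtained arbitrary decay rates for the exact linearization in two dimensions. They use four wall inputs, two of which act on the concentration, so they solve a different control problem.

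The target state consists of the velocity $(U,0,0)$, where $U=C_Uy(1-y)$ and $C_U>0$, and of a solution $\varphi_{tg}(y)$ of
\begin{equation}\label{target}
-\varepsilon\varphi_{tg}''+\alpha(\varphi_{tg}^3-\varphi_{tg})=0,\qquad \varphi_{tg}'(0)=\varphi_{tg}'(1)=0 .
\end{equation}
Put
\[
\varphi_\infty(y)=\tfrac12\big(\varphi_{tg}(y)-\varphi_{tg}(1-y)\big),\qquad q=\varphi_\infty',\qquad
\gamma=\rho_0\alpha\int_0^1(3\varphi_{tg}^2-1)\,dy .
\]
The functions $U$ and $q$ are smooth and \emph{symmetric}, that is, invariant under $y\mapsto1-y$. As in \cite{M}, we assume throughout that
\[
(H_0)\qquad \gamma\ge0 .
\]
The system studied in \cite{M} is the linearization of \eqref{modelH} with $3\varphi_{tg}^2-1$ replaced by its mean and, elsewhere, $\varphi_{tg}$ replaced by $\varphi_\infty$:
\begin{equation}\label{lin}
\left\{\begin{array}{l}
\mathbf u_t-\nu\Delta\mathbf u+U\mathbf u_x+U'v\,\mathbf e_1+\nabla p=-\varepsilon\kappa\,(q'\nabla\varphi+q\Delta\varphi\,\mathbf e_2),\qquad\nabla\cdot\mathbf u=0,\\[2pt]
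\varphi_t+U\varphi_x+qv+\rho_0\varepsilon\Delta^2\varphi-\gamma\Delta\varphi=0,\\[2pt]
u|_{y=0}=\mathbf S,\quad u|_{y=1}=\mathbf T,\qquad v=w=\varphi_y=(\Delta\varphi)_y=0\ \text{ at }y=0,1 .
\end{array}\right.
\end{equation}
All our results concern \eqref{lin}. Write $X=(\mathbf u,\varphi)$. Theorem 1.1 of \cite{M} assumes $(H_0)$ and that the unstable eigenvalues of each Fourier mode $(k,l)$ with $k\neq0$ are simple (semisimple if $l=0$). It asserts that an explicit feedback $\mathbf S,\mathbf T$, carried by finitely many such modes, gives constants $C,\eta>0$ with
\begin{equation}\label{decay}
\|X(t)\|_{L^2}^2\le Ce^{-\eta t}\|X(0)\|_{L^2}^2,\qquad t\ge0 .
\end{equation}

\emph{This assertion is false, so we cannot prove it at its stated strength.} A first obstruction is that $X=(0,0,0,1)$ is a stationary solution on which the feedback vanishes. From now on we therefore take data in
\[
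\HH=\Big\{(\mathbf u,\varphi)\in L^2:\ \nabla\cdot\mathbf u=0,\ \ v|_{y=0,1}=0,\ \ \int\varphi=0\Big\}.
\]
Theorem \ref{t3} shows that the assertion fails in $\HH$ too. Theorem \ref{t1} gives the exact conditions under which it holds.

Let $f_{kl}(y)$ be the coefficient of $e^{\ii(kx+lz)}$ in the Fourier series of $f$. For $(k,l)\ne(0,0)$ set
\[
K^2=k^2+l^2,\quad L=K^2-\partial_y^2,\quad G=\rho_0\varepsilon L^2+\gamma L,\quad J_fZ=L(fZ)+f''Z=fLZ-2f'Z' .
\]
The dual eigenvalue problem of the mode $(k,l)$ is
\begin{equation}\label{dual}
\left\{\begin{array}{l}
(\overline\lambda+\nu L)LZ-\ii kJ_UZ+q\Phi=0,\\[2pt]
(\overline\lambda+G-\ii kU)\Phi=\varepsilon\kappa K^2J_qZ,\\[2pt]
Z=Z'=\Phi'=\Phi'''=0\ \text{ at }y=0,1 .
\end{array}\right.
\end{equation}
An eigenvalue $\lambda$ is \emph{unstable} if $\Re\lambda\ge0$. All the modes together have finitely many unstable eigenvalues (Lemma \ref{l1}). The two conditions are the following.
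\begin{itemize}
\item[(A)] The modes with $k=0$, $l\ne0$ have no unstable eigenvalue.
\item[(B)] In the modes with $k\ne0$, no eigenfunction of an unstable eigenvalue has $Z''(0)=Z''(1)=0$.
\end{itemize}

Suppose that a mode with $k\ne0$ has the simple unstable eigenvalues $\lambda_1,\dots,\lambda_N$, with eigenfunctions $(Z_j,\Phi_j)$. Choose any $0<\sigma_1<\dots<\sigma_N$ and a number $a\in\mathbb C$; these may depend on the mode. Define
\begin{equation}\label{coords}
\xi_j=\int_0^1\big(v_{kl}\overline{LZ_j}+\varphi_{kl}\overline{\Phi_j}\big)dy,\qquad
b_j=\overline{Z_j''(0)+aZ_j''(1)},\qquad Q=\Big(\frac{b_j}{\lambda_j+\sigma_m}\Big)_{j,m=1}^N .
\end{equation}
With $\mathbf 1=(1,\dots,1)^T$, the feedback is
\begin{equation}\label{fb}
\Omega_{kl}=\nu^{-1}\mathbf 1^TQ^{-1}\xi,\qquad
\mathbf S_{kl}=-\frac{\ii}{k}\,\Omega_{kl},\qquad \mathbf T_{kl}=\overline a\,\frac{\ii}{k}\,\Omega_{kl},
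\end{equation}
and the remaining modes are not actuated. Conjugate choices in the modes $(k,l)$ and $(-k,-l)$ give real controls for real data.

This is the law of \cite{M}. Indeed, $Q^{-1}=Q^*(QQ^*)^{-1}$ gives $\nu\Omega_{kl}=\ip{\Lambda_{sum}\mathbf R\xi}{b}_{\mathbb C^N}$, where $\mathbf R=(QQ^*)^{-1}$ and $\Lambda_{sum}=\operatorname{diag}_j\big(\sum_m(\overline{\lambda_j}+\sigma_m)^{-1}\big)$. The formula printed in \cite{M} differs from this one by a factor $4\pi^2\nu$ and by complex conjugation of $\mathbf R$ and $b$. We use the normalization that \eqref{ode} below calls for.

\begin{theorem}\label{t1}
Assume $(H_0)$, and consider initial data in $\HH$.
\begin{itemize}
\item[(i)] Let {\rm(A)} and {\rm(B)} hold, and let the unstable eigenvalues of each mode be simple. Choose $a$ so that no $b_j$ vanishes; every $a\ne\pm1$ will do. Then \eqref{lin} with the feedback \eqref{fb} has a unique solution, and \eqref{decay} holds.
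\item[(ii)] Under {\rm(A)} and {\rm(B)} alone, the same is true for a sum of two feedbacks of the form \eqref{fb}, with $a=1$ and $a=-1$, and with $Q$ as in Lemma \ref{l2}.
\item[(iii)] If {\rm(A)} or {\rm(B)} fails, there is a real datum in $\HH$ for which no controls $\mathbf S,\mathbf T$ make $X(t)$ tend to zero.
\item[(iv)] Without {\rm(A)}, parts (i) and (ii) still give \eqref{decay} for $X$ minus its average in $x$. If the property in {\rm(B)} also holds for $k=0$, $l\neq0$, then \eqref{decay} for $X$ itself is obtained by also actuating the wall values of $w$ in finitely many modes with $k=0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t2}
Assume $(H_0)$.
\begin{itemize}
\item[(i)] Conditions {\rm(A)} and {\rm(B)} hold for every $C_U$ if
\begin{equation}\label{weak}
\kappa\,\|q\|_\infty\big(\|q\|_\infty+\|q''\|_\infty\big)<(1+\pi^2)^2\,\nu\rho_0 .
\end{equation}
In particular, they hold for all values of the parameters if $\varphi_\infty\equiv0$.
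\item[(ii)] Fix $\varepsilon,\alpha,\rho_0$ and $\varphi_{tg}$, with $\varphi_\infty\not\equiv0$. There is a countable set $\mathcal N$ such that, for each $\nu\notin\mathcal N$ and almost every $(\kappa,C_U)$, every eigenvalue of \eqref{dual}, in every mode $(k,l)\neq(0,0)$, is simple and its eigenfunction has $Z''(0)\ne0$. In particular, {\rm(B)} holds.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t3}
Fix $\alpha,\rho_0>0$. For every sufficiently small $\varepsilon>0$, problem \eqref{target} has an increasing antisymmetric solution which satisfies $(H_0)$ and has the following property. For each $\nu>0$ there is a nonempty open interval $I\subset(0,\infty)$ such that the mode $(0,1)$ has a positive eigenvalue for all $\kappa\in I$ and all $C_U$. Consequently, for $\nu\notin\mathcal N$ and almost every $(\kappa,C_U)\in I\times(0,\infty)$, all the hypotheses of \cite[Theorem 1.1]{M} hold, and yet some datum in $\HH$ grows exponentially whatever $\mathbf S$ and $\mathbf T$ are.
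\end{theorem}

Thus the conclusion of \cite{M}, for zero mass and with the gain \eqref{fb}, is recovered under \eqref{weak}. For the parameters of Theorem \ref{t2}(ii) it holds if and only if (A) does, and then one wall suffices ($a=0$). The minimizers $\varphi_{tg}=\pm1$ of the free energy are covered by Theorem \ref{t2}(i), while the counterexample uses a nonconstant target, the case which \cite{M} aims at. We do not know whether (B) holds for all parameters.

Both conditions are claimed without restriction in \cite{M}. For (A), a coupling term containing $\varphi_\infty'''$ is absorbed there by Young's inequality, although its coefficient need not be small. For (B), the proof of \cite[Lemma 2.2]{M} uses three independent solutions of a fourth order equation with $V''(0)=V''(1)=0$. But that solution space is the sum of its symmetric and antisymmetric parts, and the same proof shows that each has dimension at most one. We use no lemma of \cite{M}.

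The proof of Theorem \ref{t1} rests on one identity, \eqref{syl}, by which the feedback moves the unstable eigenvalues exactly to $-\sigma_1,\dots,-\sigma_N$. The control is then a known sum of exponentials, and a single Duhamel estimate treats all the modes. This replaces the high frequency estimates, the nonlocal lifting problems and the Lyapunov argument of \cite{M}. The tools are classical. The spectral splitting goes back to Triggiani \cite{T}, conditions (A) and (B) are the Fattorini--Hautus test (see \cite{BT}), and \eqref{syl} is pole assignment by Sylvester's equation \cite{BS}. The form of the gain comes from \cite{B,M15}; see \cite{M24} for a finite dimensional version. Theorem \ref{t2}(i) uses, in dual form, a cancellation due to the constancy of $U''$ which also appears in \cite{M}. Generic unique continuation is known for the Stokes--Oseen operator \cite{BL} and, by analyticity in a diffusion coefficient, for a triangular Boussinesq system in a channel \cite{LB}; the latter is close to Step I in the proof of Theorem \ref{t2}(ii). The nonvanishing of the Stokes wall traces and the boundedness of advection on $H_0^1$, which we also use, appear in \cite{K} (see \cite[Lemma 1]{KM}).

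\section{Fourier analysis of the linear system}

All spaces are complex, and integrals in $x,z$ are averages over a period. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for $L^2$ scalar products and norms. The Dirichlet and Neumann realizations of $L$ are $L_D$ and $L_N$. Since $K\ge1$, we have $L_D\ge1+\pi^2$ and $L_N\ge K^2\ge1$. A \emph{root space} is a span of generalized eigenvectors. For \eqref{dual}, root spaces and multiplicities refer to the operator obtained by applying $L_D^{-1}$ to the first equation.

Up to a gradient, the force in \eqref{lin} equals $\varepsilon\kappa(q''\varphi-q\Delta\varphi)\mathbf e_2$. With zero controls and after the Leray projection, \eqref{lin} reads $X'+\A X=0$ in $\HH$, where $\A=\A_0+\mathbf B$. Here $\A_0$ is the direct sum of $\nu$ times the Stokes operator and of $\rho_0\varepsilon\Delta^2-\gamma\Delta$. It is positive and self-adjoint, with compact resolvent. The remainder $\mathbf B$ contains one derivative of $\mathbf u$ and two of $\varphi$, so it is bounded from $\mathcal D(\A_0^{1/2})$ to $\HH$, and its $\A_0$-bound is zero.

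Such a perturbation preserves the compactness of the resolvent and the generation of an analytic semigroup. Moreover, an analytic semigroup decays exponentially if the spectrum of its generator lies in a half-plane $\Re\lambda\le-\eta<0$. (See \cite{Kato} and \cite[Sections 3.2 and 4.4]{P}.) Hence the spectral projection $P$ of $-\A$ for $\Re\lambda\ge0$ has finite rank, and for some $\eta_0>0$
\begin{equation}\label{stable}
\|e^{-t\A}(I-P)\|\le Ce^{-\eta_0t},\qquad t\geq0.
\end{equation}

By a solution with given tangential wall velocities we mean a function $X\in C([0,\infty);\HH)$ which satisfies Green's formula
\begin{equation}\label{green}
\frac d{dt}\ip XY+\ip X{\A^*Y}=\nu\int_{y=0}\mathbf u\cdot\overline{\mathbf h_y}-\nu\int_{y=1}\mathbf u\cdot\overline{\mathbf h_y}
\qquad\text{for all }Y=(\mathbf h,\Phi)\in\mathcal D(\A^*),
\end{equation}
with the prescribed values of $\mathbf u$ on the right. Here $\mathcal D(\A^*)=\mathcal D(\A_0)$, by elliptic regularity applied first to $\mathbf h$ and then to $\Phi$. The coupling produces no wall terms, because $h_2=\partial_yh_2=0$ on the walls. The datum and the wall values determine $X$, since a difference of two solutions is a weak solution of $X'+\A X=0$ with zero datum.

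\begin{lemma}\label{l1}
The unstable root space of $-\A^*$ is the direct sum of finitely many spaces $E_{kl}$, $(k,l)\neq(0,0)$. The space $E_{kl}$ consists of the vectors
\begin{equation}\label{Y}
Y=(\ii kZ',\,K^2Z,\,\ii lZ',\,\Phi)\,e^{\ii(kx+lz)}
\end{equation}
with $(Z,\Phi)$ in the unstable root space of \eqref{dual}. For such $Y$, the equation $\A^*Y+\overline\lambda Y=0$ is equivalent to \eqref{dual}.
\end{lemma}

\begin{proof}
The space is finite dimensional and invariant under translations in $x,z$. It is therefore the sum of finitely many Fourier components. In one mode, $\A^*Y+\overline\lambda Y=0$ means that, for some pressure $r$,
\begin{equation}\label{adj}
\begin{aligned}
&(\overline\lambda+\nu L-\ii kU)\mathbf h+(U'h_1+q\Phi)\mathbf e_2+(\ii kr,r',\ii lr)=0,\qquad \ii kh_1+h_2'+\ii lh_3=0,\\
&(\overline\lambda+G-\ii kU)\Phi=\varepsilon\kappa J_qh_2,
\end{aligned}
\end{equation}
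with $\mathbf h=0$ and $\Phi'=\Phi'''=0$ at $y=0,1$. Let $\Re\lambda\ge0$. Then $\overline\lambda+\nu L-\ii kU$ is injective under Dirichlet conditions, since its real part is positive.

\smallskip\noindent\textbf{1. The case $k=l=0$.} Here $h_2=0$ by incompressibility, and $h_1=h_3=0$ by injectivity. Testing the last equation with $\Phi$ gives $\Phi''=0$. So $\Phi$ is constant, and it vanishes because its mean does.

\smallskip\noindent\textbf{2. The case $(k,l)\ne(0,0)$.} On the combination $lh_1-kh_3$, the operator $\A^*$ acts as $\nu L-\ii kU$. This combination therefore vanishes for eigenvectors and, by induction, for generalized eigenvectors. With incompressibility this gives \eqref{Y}, where $Z=h_2/K^2$ satisfies $Z=Z'=0$ at both ends. A field $\mathbf f$ with $lf_1=kf_3$ is a gradient if and only if $f_2+K^{-2}(\ii kf_1+\ii lf_3)'=0$. This expression equals $LZ$ for $\mathbf f=\mathbf h$, and $ULZ-U'Z'$ for $\mathbf f=U\mathbf h$. Applying it to \eqref{adj} identifies the restriction of $\A^*$ to the vectors \eqref{Y} with the operator of \eqref{dual}.
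\end{proof}

\begin{lemma}\label{l2}
Let $\Lambda$ be an $N\times N$ matrix with spectrum in $\Re\lambda\ge0$. Let $b\in\mathbb C^N$ satisfy $c^Tb\ne0$ for every eigenvector $c$ of $\Lambda^T$. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N)$ have distinct positive entries. Then the matrix $Q$ with columns $(\sigma_m+\Lambda)^{-1}b$ is invertible, and
\begin{equation}\label{syl}
\Lambda-b\,\mathbf 1^TQ^{-1}=-Q\Sigma Q^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $c^TQ=0$. The rational function $c^T(s+\Lambda)^{-1}b$ has $N$ zeros and a numerator of degree less than $N$, so it vanishes identically. Expanding it at infinity gives $c^T\Lambda^nb=0$ for all $n\ge0$. The vectors $c$ with this last property form a $\Lambda^T$-invariant subspace which contains no eigenvector, so $c=0$. Finally, the definition of $Q$ says that $\Lambda Q+Q\Sigma=b\mathbf 1^T$, which is \eqref{syl}.
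\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{t1}.}}
Take a basis $Y_1,\dots,Y_N$ of $E_{kl}$, and define $\Lambda$ by $-\A^*Y_j=\sum_m\overline{\Lambda_{jm}}\,Y_m$. Since $\ii ku_{kl}+\ii lw_{kl}=-v_{kl}'$, the number $\ip X{Y_j}$ is the $\xi_j$ of \eqref{coords}. Consider wall values such that
\begin{equation}\label{wall}
(\ii ku_{kl}+\ii lw_{kl})(0)=\Omega,\qquad(\ii ku_{kl}+\ii lw_{kl})(1)=-\overline a\,\Omega ,
\end{equation}
as is the case in \eqref{fb}. Then \eqref{green} becomes
\begin{equation}\label{ode}
\xi'=\Lambda\xi-\nu b\,\Omega .
\end{equation}
The eigenvectors $c$ of $\Lambda^T$ correspond to the eigenvectors $\sum\overline{c_j}Y_j$ of $\A^*$. So the hypothesis of Lemma \ref{l2} says that $Z''(0)+aZ''(1)\ne0$ for every eigenvector in the span of the $Y_j$.

\smallskip
(i) Problem \eqref{dual} is invariant under $y\mapsto1-y$. The eigenfunction of a simple eigenvalue is therefore symmetric or antisymmetric, and $\overline{b_j}=(1\pm a)Z_j''(0)$. By (B) this is nonzero for $a\ne\pm1$. In the basis of eigenvectors, Lemma \ref{l2} applies with the matrix $Q$ of \eqref{coords}. By \eqref{syl} and \eqref{ode}, any closed loop solution satisfies
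\begin{equation}\label{explicit}
\xi(t)=Qe^{-t\Sigma}Q^{-1}\xi(0),\qquad \Omega_{kl}(t)=\nu^{-1}\mathbf 1^Te^{-t\Sigma}Q^{-1}\xi(0).
\end{equation}
Conversely, a solution driven by these explicit functions $\Omega_{kl}$ has these coordinates $\xi$, by \eqref{ode}, and so it obeys the feedback law. It remains to construct and estimate this solution.

Let $\chi$ be a polynomial with $\chi(0)=\chi(1)=0$, $\chi'(0)=1$ and $\chi'(1)=-\overline a$. The finite sum
\[
D(t)=\sum_{k,l}\Omega_{kl}(t)\Big(\frac{\chi'}{\ii k},\,-\chi,\,0,\,0\Big)e^{\ii(kx+lz)}
\]
is smooth, belongs to $\HH$, and has the required wall values. Hence $X=D+W$, where
\[
W(t)=e^{-t\A}\big(X(0)-D(0)\big)+\int_0^te^{-(t-s)\A}f(s)\,ds
\]
and $f$ is a combination of fixed elements of $\HH$ with the coefficients $\Omega_{kl}$ and $\Omega_{kl}'$. By (A) and Lemma \ref{l1}, the coordinates $\xi$ of the actuated modes determine $PX$. If $\sigma$ is the least of all the $\sigma_m$, then \eqref{explicit} gives
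\[
\|PX(t)\|+\|D(t)\|+\|f(t)\|\le Ce^{-\sigma t}\|X(0)\| .
\]
By \eqref{stable}, $\|(I-P)W(t)\|\le Ce^{-\eta_1t}\|X(0)\|$ for any fixed $0<\eta_1<\min(\sigma,\eta_0)$. Since $X=PX+(I-P)D+(I-P)W$, estimate \eqref{decay} follows.

\smallskip
(ii) Split $E_{kl}$ into two $\A^*$-invariant parts, in which $(Z,\Phi)$ is symmetric and antisymmetric, respectively. Build one feedback from the first part with $a=1$, and one from the second with $a=-1$, and add them. In each case $Z''(0)+aZ''(1)$ equals $2Z''(0)$ on the part in question and zero on the other. Thus the two systems \eqref{ode} are uncoupled, and (B) is the hypothesis of Lemma \ref{l2} for both. The rest of the proof is unchanged.

\smallskip
(iii) If (A) or (B) fails, there is an unstable eigenvector \eqref{Y} for which $\partial_yh_1$, a multiple of $kZ''$, vanishes on both walls. By \eqref{green},
\begin{equation}\label{growth}
\ip{X(t)}Y=e^{\lambda t}\ip{X(0)}Y\qquad\text{for all controls }\mathbf S,\mathbf T .
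\end{equation}
Take $X(0)=\Re Y$, for which $\ip{X(0)}Y=\frac12\|Y\|^2$.

\smallskip
(iv) The modes evolve independently, so the proofs of (i) and (ii) apply on the subspace spanned by the modes with $k\ne0$. For $k=0$, the values \eqref{wall} are produced by $w_{0l}(0)=-\ii\Omega/l$ and $w_{0l}(1)=\ii\overline a\,\Omega/l$. They are lifted by $(0,-\chi,\chi'/(\ii l),0)e^{\ii lz}$, and the same proof applies. \hfill$\Box$

\bigskip
\noindent\textit{\textbf{Proof of Theorem \ref{t2}(i).}}
Let $(Z,\Phi)$ solve \eqref{dual} with $\Re\lambda\ge0$. Test the second equation with $\Phi$ and take real parts:
\[
\rho_0\|L\Phi\|^2\le\kappa K^2\,|\ip Z{qL\Phi+q''\Phi}| .
\]
Since $\|L\Phi\|\ge K^2\|\Phi\|\ge\|\Phi\|$, this gives
\begin{equation}\label{w1}
\rho_0\|\Phi\|\le\kappa\big(\|q\|_\infty+\|q''\|_\infty\big)\|Z\| .
\end{equation}
If $k=0$, testing the first equation with $Z$ gives $\nu\|LZ\|^2\le\|q\|_\infty\|\Phi\|\|Z\|$.

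If instead $Z''(0)=Z''(1)=0$, then $LZ$ vanishes at both ends, and we test with $V=L_D^{-1}Z$. We have
\[
\ip{LZ}V=\|Z\|^2,\qquad\ip{L^2Z}V=\ip{LZ}Z,\qquad\ip{J_UZ}V=\ip{UZ}Z-2C_U\ip Z{L_D^{-1}Z}\in\mathbb R .
\]
Taking real parts gives $\nu\ip{LZ}Z\le\|q\|_\infty\|\Phi\|\|V\|$.

As $L_D\ge1+\pi^2$, in both cases
\begin{equation}\label{w2}
\nu(1+\pi^2)^2\|Z\|\le\|q\|_\infty\|\Phi\| .
\end{equation}
Under \eqref{weak}, the inequalities \eqref{w1} and \eqref{w2} force $Z=\Phi=0$. This proves (A) and (B). \hfill$\Box$

\bigskip
\noindent\textit{\textbf{Proof of Theorem \ref{t2}(ii).}}
There are countably many modes, so we may fix one. Put $d_j=K^2+j^2\pi^2$. The operator $G=\rho_0\varepsilon L_N^2+\gamma L_N$ has the simple eigenvalues $g_j=\rho_0\varepsilon d_j^2+\gamma d_j$, $j\ge0$, with eigenfunctions $\cos j\pi y$.

Give $H_0^1(0,1)$ the squared norm $\|Z'\|^2+K^2\|Z\|^2$. In this space the form $\|LZ\|^2$, $Z\in H_0^2$, defines the self-adjoint operator $\mathbb S=L_D^{-1}L^2$, with domain $H^3\cap H_0^2$ and compact resolvent. The same form on $H^2\cap H_0^1$ has the eigenvalues $d_n$, $n\geq1$. By the min-max principle, the eigenvalues of $\mathbb S$ satisfy $s_n\ge d_n$.

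\smallskip
\noindent\textbf{Step I.} We first prove the assertion at $\kappa=C_U=0$, where \eqref{dual} is triangular:
\[
(\overline\lambda+\nu L)LZ=-q\Phi,\qquad(\overline\lambda+G)\Phi=0 .
\]
Let $Z$ be an eigenfunction of $\mathbb S$, with eigenvalue $K^2+\omega^2$, $\omega>0$. If $Z''(0)=0$, then $Z$ is a multiple of $\sinh(Ky)/K-\sin(\omega y)/\omega$. This is impossible, because the derivative of that function at $y=1$ is $\cosh K-\cos\omega>0$. So $Z''(0)\neq0$, and it follows that each $s_n$ is simple.

Exclude the countably many values $\nu=g_j/s_n$ and $\nu=g_j/d_m$. The eigenvalues $-\nu s_n$ and $-g_j$ of the triangular system are then all simple. Those of the first family have $\Phi=0$ and have just been treated. For $\lambda=-g_j$ we have $\Phi=\cos j\pi y$, and by uniqueness $Z$ has the same symmetry as $\Phi$. Suppose that $Z''(0)=0$. Then $Z$ and $LZ$ vanish at both ends, so we may solve for $Z$ by a sine series. Writing $q\cos j\pi y=\sum_{m\ge1}f_m\sin m\pi y$, we find
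\[
0=Z'(0)=-\sum_{m\ge1}\frac{m\pi f_m}{d_m(\nu d_m-g_j)} .
\]
The series is meromorphic in $\nu\in\mathbb C\setminus\{0\}$, and has a pole at $g_j/d_m$ whenever $f_m\ne0$. Since $q\not\equiv0$, some $f_m$ is nonzero. Hence the series has at most countably many zeros. We exclude these too, for every $j$. The excluded values, over all modes, form the set $\mathcal N$.

\smallskip
\noindent\textbf{Step II.} Fix $\nu\notin\mathcal N$. Let $\mathcal X=H_0^1\times(H^1)'$, the second factor having the norm $\|L_N^{-1/2}\cdot\|$. The eigenvalues of \eqref{dual} correspond to the eigenvalues $-\overline\lambda$ of $T=T_0+T_1$, where
\[
T_0=\operatorname{diag}(\nu\mathbb S,G),\qquad
T_1(Z,\Phi)=\big(L_D^{-1}(q\Phi-\ii kJ_UZ),\ -\ii kU\Phi-\varepsilon\kappa K^2J_qZ\big).
\]
Here $J_f:H_0^1\to(H^1)'$ is defined by $\ip{J_fZ}\psi=\int(fZ)'\overline{\psi'}+(K^2f+f'')Z\overline\psi$, which agrees with the earlier definition on $H_0^2$. The generalized eigenvectors of $T$ are smooth, so the choice of $\mathcal X$ does not affect multiplicities. With this choice $T_1$ is bounded, and it is affine in $(\kappa,C_U)$. The operator $T_0$ is positive and self-adjoint. It has $O(\sqrt R)$ eigenvalues below $R$, so its spectrum has arbitrarily long gaps.

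Fix an open disc centred at the origin of the $(\kappa,C_U)$-plane, and let $\|T_1\|\le c$ on it. There are arbitrarily large $R$ at distance more than $c$ from the spectrum of $T_0$. For such $R$, the Neumann series shows that $(\zeta-T)^{-1}$ exists on $|\zeta|=R$ and is analytic in $(\kappa,C_U)$ on the disc, as an operator from $\mathcal X$ to $\mathcal D(T_0)$. Let $\Pi$ be the spectral projection of $T$ for $|\zeta|<R$. It has constant finite rank $n$, and the operators
\[
T^m\Pi=\frac1{2\pi\ii}\oint_{|\zeta|=R}\zeta^m(\zeta-T)^{-1}d\zeta
\]
are analytic, as are their traces \cite[Chapter VII, \S1]{Kato}.

Let $e_1,\dots,e_n$ be the eigenvectors which span the range of $\Pi$ at $\kappa=C_U=0$. The functional $\ell(Z,\Phi)=Z''(0)$ is bounded on $\mathcal D(T_0)$. Consider the analytic functions
\[
\Delta_1=\det\big(\operatorname{tr}(T^{i+j-2}\Pi)\big)_{i,j=1}^n,\qquad
\Delta_2=\det\big(\ell(T^{i-1}\Pi e_j)\big)_{i,j=1}^n .
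\]
If $\zeta_1,\dots,\zeta_n$ are the eigenvalues of $T$ in $|\zeta|<R$, then $\Delta_1=\prod_{i<j}(\zeta_i-\zeta_j)^2$. At the origin, $\Delta_2$ is their Vandermonde determinant times $\prod_j\ell(e_j)$. By Step I, $\Delta_1\Delta_2$ is nonzero at the origin, and hence almost everywhere in the disc.

Where $\Delta_1\ne0$, the $\zeta_j$ are simple. Where $\Delta_2\ne0$, the map $e\mapsto(\ell(T^{i-1}e))_{i=1}^n$ from the range of $\Pi$ to $\mathbb C^n$ is onto, hence injective. So $\ell$ vanishes on no eigenvector in that range. We conclude by letting $R$, and then the radius of the disc, tend to infinity along sequences. \hfill$\Box$

\bigskip
\noindent\textit{\textbf{Proof of Theorem \ref{t3}.}}

\smallskip
\noindent\textbf{Step I.} We begin with the target. For $0<m<1$, the Jacobi function $\operatorname{sn}(\cdot\,|m)$ is odd and solves $\operatorname{sn}''=2m\operatorname{sn}^3-(1+m)\operatorname{sn}$. It increases to its maximum $1$ at the quarter period $\mathsf K_m$. As $m\to1$, it tends pointwise to $\tanh$, and $\mathsf K_m\to\infty$. Therefore
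\[
\varphi_{tg}(y)=\sqrt{\frac{2m}{1+m}}\ \operatorname{sn}\big(\mathsf K_m(2y-1)\,\big|\,m\big),\qquad
\varepsilon=\frac{\alpha}{4(1+m)\mathsf K_m^2},
\]
gives an increasing antisymmetric solution of \eqref{target} for every small $\varepsilon$. It equals $\varphi_\infty$, and it tends boundedly to $\operatorname{sign}(y-\frac12)$ as $\varepsilon\to0$. Hence $\gamma\to2\rho_0\alpha$, so $(H_0)$ holds for small $\varepsilon$, and
\begin{equation}\label{conc}
q\ge0,\qquad\int_0^1q\,dy\to2,\qquad\int_0^1q\,|y-\tfrac12|^{1/2}dy\to0 .
\end{equation}

Take $(k,l)=(0,1)$, so that $L=1-\partial_y^2$ and $U$ drops out of \eqref{dual}. Let $\mathcal E$ be the space of symmetric functions in $H^3\cap H_0^2$. For $\lambda\ge0$ define the real operator
\[
M_\lambda Z=\nu\gamma\,(\nu L^2+\lambda L)^{-1}\big[\,q\,(\lambda+G)^{-1}J_qZ\,\big]
\]
on $\mathcal E$, where the inverses carry the boundary conditions of \eqref{dual}. It is norm continuous in $\lambda$ and does not depend on $\kappa$; moreover, $M_0$ does not depend on $\nu$. Eliminating $\Phi$ shows that
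\begin{equation}\label{crit}
\text{if $-\nu\gamma/(\varepsilon\kappa)$ is an eigenvalue of $M_\lambda$, then $\lambda$ is an eigenvalue of \eqref{dual}.}
\end{equation}

\smallskip
\noindent\textbf{Step II.} We show that $M_0$ tends to an operator of rank one as $\varepsilon\to0$. Let $g(y,s)$ be the Green function of $L_N$, which is positive and Lipschitz. Since $J_qZ=q(Z+Z'')-2(qZ')'$,
\[
(L_N^{-1}J_qZ)(y)=\int_0^1q(s)\big[g(y,s)(Z+Z'')(s)+2g_s(y,s)Z'(s)\big]ds .
\]
Put $\theta(Z)=(Z+Z'')(\frac12)$. For $Z\in\mathcal E$ we have $Z'(\frac12)=0$ and $Z\in C^{2,1/2}$. So the bracket differs from $g(y,\frac12)\theta(Z)$ by at most $C|s-\frac12|^{1/2}\|Z\|_{H^3}$. By \eqref{conc},
\[
L_N^{-1}J_qZ=2\theta(Z)\,g(\cdot,\tfrac12)+o(1)\|Z\|_{H^3}\qquad\text{in }C[0,1].
\]
Next, $\gamma G^{-1}=(1+\beta L_N)^{-1}L_N^{-1}$ with $\beta=\rho_0\varepsilon/\gamma\to0$. By the maximum principle, the operators $(1+\beta L_N)^{-1}$ are contractions of $C[0,1]$. They tend to the identity on cosine polynomials, and hence strongly. The last display therefore also holds for $\gamma G^{-1}J_qZ$. By \eqref{conc} and the embedding $H^1\subset C^{1/2}$,
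\[
\gamma\,q\,G^{-1}J_qZ=4g(\tfrac12,\tfrac12)\,\theta(Z)\,\delta_{1/2}+o(1)\|Z\|_{H^3}\qquad\text{in }H^{-1}.
\]
Finally, $L^2$ is an isomorphism from $H^3\cap H_0^2$ onto $H^{-1}$. Thus, in the operator norm of $\mathcal E$,
\begin{equation}\label{limit}
M_0\longrightarrow4g(\tfrac12,\tfrac12)\,\theta(\cdot)\,\psi,\qquad\text{where }\psi\in\mathcal E,\quad L^2\psi=\delta_{1/2}.
\end{equation}

\smallskip
\noindent\textbf{Step III.} We claim that $\theta(\psi)<0$. Write $\mathsf s=\sinh\frac12$ and $\mathsf c=\cosh\frac12$. On $(0,\frac12)$ we have $L^2\psi=0$, with $\psi(0)=\psi'(0)=\psi'(\frac12)=0$. Hence, for some constant $c_0$,
\[
\psi(y)=c_0\Big[\tfrac12\mathsf s\,y\sinh y-\big(\mathsf s+\tfrac12\mathsf c\big)(y\cosh y-\sinh y)\Big],\qquad0\le y\le\tfrac12 .
\]
This gives $\psi(\frac12)=c_0(\mathsf s^2-\frac14)$ and $\psi''(\frac12)=-c_0(\mathsf s^2+\frac14)$. Since $\psi(\frac12)=\|L\psi\|^2>0$ and $\mathsf s>\frac12$, we have $c_0>0$. So $\theta(\psi)=-c_0/2<0$.

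\smallskip
\noindent\textbf{Step IV.} The limit in \eqref{limit} thus has a simple negative eigenvalue. An isolated simple real eigenvalue of a real operator persists under small real perturbations, stays real, and varies continuously. So $M_0$ has a simple negative eigenvalue for all small $\varepsilon$.

Fix such an $\varepsilon$ and any $\nu>0$. For $\lambda$ in some interval $(0,\lambda_0)$, the operator $M_\lambda$ has a negative eigenvalue $-\tau(\lambda)$ which is continuous in $\lambda$. By \eqref{crit}, $\lambda$ is an eigenvalue of the mode $(0,1)$ when
\[
\kappa=\kappa(\lambda):=\frac{\nu\gamma}{\varepsilon\tau(\lambda)}>0 .
\]
The continuous function $\kappa(\lambda)$ is not constant, because the spectrum is discrete for each fixed $\kappa$. Its range therefore contains an open interval $I$, which does not depend on $C_U$. The last assertion of the theorem follows from Theorem \ref{t2}(ii), which supplies the simplicity hypotheses of \cite{M}, and from \eqref{growth} with $\lambda>0$. \hfill$\Box$

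\end{document}
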